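# On Termination of Recursive Polynomial Programs with Equality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhan, Chen, Lu, Wu and Katoen proved that termination is decidable for a nondeterministic loop with polynomial assignments and equality guards, with an Ackermannian upper bound. We extend their theorem from loops to mutually recursive first-order procedures with parameters, local variables and return values, and we determine the exact complexity. As in their model, nondeterminism is finite, all guards are polynomial equalities, and a failed guard stops the execution. Over any field, the non-terminating inputs of such a program form an algebraic set, and this set is computable when the coefficients are rational. For rational programs whose procedures have at most $d$ parameters, termination is complete for the fast-growing class $\mathbf F_{d+2}$, for every $d\ge1$. With no bound on $d$ it is Ackermann-complete. If all variables are global, it is Tower-complete, and elementary for each fixed number of variables. In particular, the Ackermannian bound for the original loops can be replaced by a tower of exponentials. Allowing partially applied procedures as arguments makes termination undecidable.

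## 1 Introduction

Termination is undecidable even for very restricted numerical programs, among them multi-path polynomial loops with inequality guards [4]. A notable exception was found by Li et al. [13], who answered a question of Liu et al. [15]. They consider *multi-path polynomial programs* (MPPs)

$$\textbf{while }(G(\mathbf x)=0)\ \{\ \mathbf x:=A_1(\mathbf x)\ \parallel\ \cdots\ \parallel\ \mathbf x:=A_l(\mathbf x)\ \}, \tag{1}$$

as well as *polynomial guarded commands* (PGCs), in which every assignment has its own equality guard. They show that the set of non-terminating inputs (NTI) is the limit of a descending chain of algebraic sets, and they bound the length of the chain by an Ackermannian function. Their programs hold a fixed number of values, and they give no lower bound for the decision problem.

In this article we treat *recursive polynomial programs* (RPPs). A procedure may make several calls in succession, keep its own variables while it waits, and use the results in later guards and arguments. A configuration is therefore an unbounded stack of field elements.

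One would normally handle recursion by computing a summary of each procedure. This is impossible here, because it is undecidable even whether a given call can return (Remark 6.3). We measure executions by *recursion depth* instead. To find out whether a call can reach depth $n$, one needs only those results of subcalls that are obtained at depth less than $n$. The calls that reach depth $n$ thus form an algebraic set, although the relation between caller and callee is in general neither algebraic nor decidable.

Our contributions are as follows. The *arity* of a program is the largest number of parameters of a procedure. Its *size* bounds the arity, the degrees, and the numbers of procedures and instructions. Algorithmic statements concern programs with rational coefficients.

- **Decidability.** The NTI of an RPP is algebraic and computable. For arity at most $d$, where $d\ge 1$, and size $s$, every terminating call stays below depth $F_{d+2}(4s+3)$, whatever the field, the coefficients and the input (Theorems 6.2 and 6.4). Here $F_k$ is the $k$-th fast-growing function.
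- **Exact complexity.** Termination of RPPs of arity at most $d$ is $\mathbf F_{d+2}$-complete for every $d\ge1$, and termination of all RPPs is Ackermann-complete. Hardness holds for affine programs with integer coefficients. In characteristic zero and for fixed $d$, the depth bound is optimal up to a constant factor in the argument of $F_{d+2}$ (Corollary 6.6 and Theorem 6.7).
- **The role of local variables.** If all variables are global, the depth bound drops to a tower of $O(d)$ exponentials, and termination is Tower-complete (Theorems 7.2 and 7.4). The upper bound covers MPPs and PGCs. One saved scalar per stack frame restores Ackermann-hardness (Proposition 7.5).
- **A limit.** With partially applied procedures as arguments, termination is undecidable (Proposition 7.6).

### 1.1 Related work

The closest work is [13]. From it we take the plan of describing the NTI by a chain that becomes stationary at its first repetition. Other decidability results concern loops with inequality guards and restricted updates, such as triangular polynomial loops [8] and real linear constraint loops [22]. They do not cover recursion.

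For recursive programs, Cook, Podelski and Rybalchenko [5] give a general method for proving termination, which is necessarily incomplete. Müller-Olm, Petter and Seidl [17] analyse polynomial identities in programs with procedures and equality guards, which is a safety question. Leroux, Praveen and Sutre [12] decide termination of pushdown vector addition systems, whose stack holds only finite data. Goubault-Larrecq [7] develops verification over Noetherian spaces in general.

Bounding a chain of algebraic sets by counting its components dimension by dimension is a method of Novikov and Yakovenko [19]. Benedikt, Duff, Sharad and Worrell [2] use such chains to show that zeroness of polynomial automata is Ackermann-complete. Section 4 follows this method, with the bookkeeping needed for the exact index $d+2$. Both papers also obtain primitive recursive bounds, for dimension-preserving and for invertible maps respectively. Theorem 7.2 concerns termination and needs no such hypothesis. Its search for a periodic subvariety by induction on dimension is akin to an argument of Bell, Ghioca and Tucker [1] for a single map. A non-elementary but primitive recursive termination problem was found earlier for faulty channel machines by Bouyer et al. [3].

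Our lower bounds build large counters from smaller ones, an idea that goes back to Stockmeyer [23] and Lipton [14]. The complexity classes are those of Schmitz [21].

Section 2 illustrates the approach, and Section 3 collects the facts we use. Section 4 bounds the length of descending chains. Section 5 defines RPPs, and Section 6 proves decidability and completeness. Section 7 treats programs without local variables and programs with procedure parameters. Section 8 concludes.

## 2 An overview example

Consider a procedure with two rules, where brackets enclose guards:

$$\begin{aligned}
P(x)&\to[x=0]\ \textbf{return }1,\\
P(x)&\to[(x-1)(x-2)(x-3)=0]\ y:=P(x-1);\ z:=P(xy-1);\ \textbf{return }y+z.
\end{aligned}$$

The argument of the second call depends on the result $y$ and on the saved value of $x$. Let $D_n$ be the set of inputs from which $n$ nested calls can be issued.

1. The guard of the second rule gives $D_1=\{1,2,3\}$.
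2. The call $P(1)$ calls $P(0)$ twice and returns $2$. The call $P(2)$ calls $P(1)$, and $P(3)$ calls $P(2)$. Hence $D_2=\{2,3\}$.
3. After $P(1)$ has returned, $P(2)$ calls $P(3)$. Hence $D_3=\{2,3\}$.
4. Since $D_2=D_3$, Theorem 6.2 shows that the NTI is $\{2,3\}$.

We never had to decide whether the first call made by $P(3)$ returns.

## 3 Preliminaries

### 3.1 Algebraic sets

Let $\mathbb K$ be an algebraically closed field. We write $Z(T)$ for the zero set of a family $T$ of polynomials. We use the Zariski topology on $\mathbb K^e$ and on finite disjoint unions of such spaces. Irreducible sets are nonempty, and *component* means irreducible component. The following facts are standard.

- An irreducible subset of a closed set lies in one of its components.
- If $X\subseteq Y$ are closed, irreducible and of the same dimension, then $X=Y$.
- If $X$ is closed and irreducible and $A$ is a polynomial map, then $\overline{A(X)}$ is irreducible and has dimension at most $\dim X$.

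**Theorem 3.1 (Bézout inequality [9, 10]).** A subset of $\mathbb K^e$ defined by any number of polynomials of degree at most $\delta$, where $\delta\ge1$, has at most $\delta^e$ components.

### 3.2 Fast-growing functions and complexity classes

Superscripts on functions denote iteration. Put

$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{x+1}(x),\qquad F_\omega(x)=F_{x+1}(x).$$

Thus $F_1(x)=2x+1$ and $F_2(x)=2^{x+1}(x+1)-1$. The value $F_k(x)$ exceeds $x$ and is monotone in $k$ and in $x$. For $3\le k<\omega$ we have $F_k(x+1)\ge F_{k-1}(F_k(x))$. It follows that

$$F_2(F_\alpha(x))\le F_\alpha(x+1)\qquad(3\le\alpha\le\omega,\ x\ge2). \tag{2}$$

Following [21], for $3\le \alpha\le\omega$ let $\mathscr F_{<\alpha}$ consist of the functions computable in time $O(F_k^c(n))$ for some $k<\alpha$ and some constant $c$. Let

$$\mathbf F_\alpha=\bigcup_{p\in\mathscr F_{<\alpha}}\mathrm{DTIME}\big(F_\alpha(p(n))\big).$$

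Hardness for $\mathbf F_\alpha$ refers to many-one reductions in $\mathscr F_{<\alpha}$. The class Tower is $\mathbf F_3$, and its problems are primitive recursive. The class Ackermann is $\mathbf F_\omega$, and its hard problems are not primitive recursive.

### 3.3 Two-counter machines

Let $M$ be a deterministic two-counter machine whose states are integers. A configuration is a triple $\mathbf z=(q,c_1,c_2)$. The initial configuration is $\mathbf z_0=(q_0,0,0)$, and the machine stops exactly in the state $q_h$.

Each transition $\delta$, leaving a state $i$, has an affine update $U_\delta(\mathbf z)$. We give it a system of affine equations $G_\delta(\mathbf z,v)=0$ with one extra variable $v$:

- $q=i$, for an increment;
- $q=i$ and $c_j=0$, for the zero branch of a test on $c_j$;
- $q=i$ and $c_j=v+1$, for the decrementing branch of that test.

The following is immediate.

**Lemma 3.2.** Suppose the counters of the configuration $\mathbf z$ are at most $B$. In characteristic zero, $G_\delta(\mathbf z,v)=0$ holds for some $v\in\{0,\dots,B\}$ if and only if $M$ takes $\delta$ at $\mathbf z$.

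**Lemma 3.3 (cf. [21, §2.3.2]).** Let $3\le\alpha\le\omega$. Given $M$ and a number $m\ge 2$ in unary, it is $\mathbf F_\alpha$-hard to distinguish "$M$ halts within $F_\alpha(m)$ steps" from "$M$ never halts".

*Proof.* Take a Turing machine running in time $F_\alpha(p(n))$, with $p(n)\ge n+2$, and an input of length $n$. Minsky's construction [16] gives a two-counter machine that simulates it on this input with elementary slowdown. Let that machine loop on rejection. By (2), the slowdown is absorbed by taking $m=p(n)+c$ for a constant $c$. ∎

## 4 Upper bound on the length of descending chains

Fix integers $s\ge2$ and $1\le d\le s$, and put

$$\beta(n)=s^{2(d+1)s^n}.$$

This function will bound the number of components in our chains.

**Lemma 4.1.** For $x\ge s$ we have $x+4(\beta(x)+1)\le F_2^3(x)$.

*Proof.* Let $b=2^{2^{2x^2}}$. Both $2x(x+1)$ and $x^x$ are at most $2^{x^2}$, so $\beta(x)\le 2^{2x(x+1)x^x}\le b$. Since $F_2(x)\ge 2x^2+1$ and $F_2(y)\ge2^y$ for all $y$, we get $F_2^3(x)\ge b^2\ge x+4(b+1)$. ∎

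**Theorem 4.2.** Let $X_0$ be a disjoint union of at most $s$ affine spaces over $\mathbb K$, each of dimension at most $d$. Let $X_0\supsetneq X_1\supsetneq\dots\supsetneq X_N$ be closed sets such that $X_n$ has at most $\beta(n)$ components. Then $N<F_{d+2}(4s+3)$.

*Proof.* For $0\le t<N$, let the *rank* of step $t$ be the largest dimension of a component of $X_t$ that is not contained in $X_{t+1}$. Define

$$H_{-1}(n)=n+1,\qquad H_k(n)=H_{k-1}^{\beta(n)+1}(n)\quad(k\ge0).$$

These functions are monotone, and $H_k(n)>n$.

*Claim.* If $n\le n'\le N$ and all steps in $[n,n')$ have rank at most $k$, then $n'+1\le H_k(n)$.

We use induction on $k$. For $k=-1$ the interval is empty, so $n'=n$.

Let $k\ge0$ and $t\in[n,n')$. Every $k$-dimensional component $Y$ of $X_{t+1}$ is also a component of $X_t$. To see this, choose a component $C$ of $X_t$ containing $Y$. If $C\subseteq X_{t+1}$, then $C=Y$ by maximality of $Y$. Otherwise $\dim C\le k$, and again $C=Y$.

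So no $k$-dimensional component appears during the interval, and each step of rank $k$ removes at least one. If $X_n$ has $c$ components, there are therefore at most $c$ steps of rank $k$, say $t_1<\dots<t_j$. Apply the induction hypothesis to the intervals $[n,t_1)$, $[t_1+1,t_2),\dots,[t_j+1,n')$. It gives

$$t_1+1\le H_{k-1}(n),\quad t_2+1\le H_{k-1}(t_1+1),\quad\dots,\quad n'+1\le H_{k-1}(t_j+1).$$

If $j=0$, apply it to $[n,n')$ itself. In either case,

$$n'+1\le H_{k-1}^{c+1}(n). \tag{3}$$

Since $c\le\beta(n)$, the claim follows.

Next we show that $H_k(x)\le F_{k+2}^4(x)$ for $k\ge0$ and $x\ge s$. For $k=0$ this follows from Lemma 4.1. For $k\ge1$, put $y=F_2^3(x)$. By induction and Lemma 4.1,

$$H_k(x)\le F_{k+1}^{4(\beta(x)+1)}(x)\le F_{k+1}^{y+1}(y)=F_{k+2}(y)\le F_{k+2}^4(x).$$

Finally, every step has rank at most $d$, and $X_0$ has at most $s$ components. So (3) yields

$$N+1\le H_{d-1}^{s+1}(s)\le F_{d+1}^{4s+4}(s)\le F_{d+2}(4s+3).\qquad∎$$

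## 5 Termination of RPPs with equality guards

### 5.1 Recursive polynomial programs (RPPs)

**Definition 5.1 (RPP).** An RPP over a field is a finite set of procedures. Each procedure $P$ takes $\operatorname{ar}(P)\ge0$ field elements as parameters and returns a tuple of fixed length. It has finitely many *rules* of the form

$$\rho:\quad P(\mathbf y_0)\to[G_0=0]\ \mathbf y_1:=Q_1(A_0);\ \dots;\ [G_{k-1}=0]\ \mathbf y_k:=Q_k(A_{k-1});\ [G_k=0]\ \textbf{return }A_k,$$

where

1. $k\ge0$, and $Q_1,\dots,Q_k$ are procedures of the program;
2. $\mathbf y_0,\dots,\mathbf y_k$ are disjoint tuples of variables;
3. $G_i$ and $A_i$ are tuples of polynomials in $\mathbf y_0,\dots,\mathbf y_i$, of the appropriate lengths.

The test of $G_i$ together with the evaluation of $A_i$ is the *stage* $\rho_i$. We omit empty guards and empty tuples. The program is *affine* if all its polynomials have degree at most one.

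Throughout, $d\ge1$ bounds the arities $\operatorname{ar}(P)$. The *size* $s$ is the maximum of $2$, $d$, the number of procedures, the total number of stages, and the degrees of the polynomials. The number of local variables and the lengths of results are unrestricted.

**Example 5.2.** The MPP (1) is the RPP with the rules

$$P(\mathbf x)\to[G(\mathbf x)=0]\ \mathbf y:=P(A_i(\mathbf x));\ \textbf{return }\mathbf y\qquad(1\le i\le l).$$

A PGC is obtained by letting the guard depend on $i$. In general, a disjunctive guard is expressed by several rules, and a global variable is passed to and returned from every procedure.

### 5.2 Execution of RPPs

A *call* is an expression $P(\mathbf a)$ with $\mathbf a$ a tuple of field elements. To execute it, we choose a rule of $P$ nondeterministically, bind $\mathbf y_0$ to $\mathbf a$ in a fresh frame, and run the stages in order. The last stage of the rule returns to the caller. Every other stage issues a call and waits for its result.

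**A failed guard stops the whole execution**, just as it ends a path of the execution tree in [13]. There are no else-branches. They would provide disequality tests, and with them a direct simulation of two-counter machines.

An *execution* is recorded as the word of stages passed so far. The executions of a call form a finitely branching *execution tree*. The initial call has *depth* $0$, and a call issued by a call of depth $n$ has depth $n+1$.

Enlarging the field does not change the execution tree of a call. We therefore work over an algebraically closed field $\mathbb K$. Statements about a subfield follow by restricting the inputs.

**Definition 5.3 (Descents).** The following words of stages are defined without regard to guards. Let $\rho$ be as in Definition 5.1, and let $\kappa_j$ range over the complete words of $Q_j$.

1. The *complete words* of $P$ are, inductively, the words $\rho_0\kappa_1\rho_1\cdots\kappa_k\rho_k$.
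2. For $0\le i<k$, a word $\rho_0\kappa_1\rho_1\cdots\kappa_i\rho_i$ is a *link* from $P$ to $Q_{i+1}$.
3. A *descent of depth $n$* from $P$ is a concatenation of $n$ links, where the first starts at $P$ and each later one starts where its predecessor ends. Each procedure has its own empty descent, of depth $0$.
4. A descent of depth $n$ is *$n$-minimal* if no proper prefix of it is a descent of depth $n$.

The nonempty descents of depth $n$ are exactly the control sequences that end by issuing a call of depth $n$. Every descent of depth at least $n$ has an $n$-minimal prefix.

Executing a descent $\sigma$ from $P$ on a symbolic input $\mathbf x$ produces a finite set $T_\sigma\subseteq\mathbb K[\mathbf x]$ of guards, and a polynomial map $A_\sigma$ that gives the argument of the last call. Put $Z_\sigma=Z(T_\sigma)$. Then $\sigma$ is an execution of $P(\mathbf a)$ if and only if $\mathbf a\in Z_\sigma$.

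**Lemma 5.4.** There are at most $\beta(n)$ pairs $(\sigma,C)$ in which $\sigma$ is an $n$-minimal descent, from any procedure, and $C$ is a component of $Z_\sigma$.

*Proof.* For $n=0$ there are at most $s$ pairs. Let $n\ge1$ and let $\sigma$ be $n$-minimal.

All calls issued in $\sigma$ except the last have depth less than $n$. Each call directly issues at most $s$ others, so $\sigma$ issues at most $(s+\dots+s^{n-1})+1\le s^n$ calls. Every stage of $\sigma$ issues one of these calls or returns from one. Hence $|\sigma|\le2s^n$.

The $n$-minimal descents form a prefix-free set of words over at most $s$ letters. So there are at most $s^{2s^n}$ of them.

By induction on $t$, all values and guards computed in the first $t$ stages have degree at most $s^t$ in $\mathbf x$. By Theorem 3.1, each $Z_\sigma$ has at most $s^{2ds^n}$ components. The product of the two bounds is $\beta(n)$. ∎

### 5.3 Termination of RPPs

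Let $\mathcal C=\bigsqcup_P\mathbb K^{\operatorname{ar}(P)}$ be the space of all calls.

**Definition 5.5 (Termination).** A call is *terminating* if its execution tree is finite. The *NTI* is the set $D\subseteq\mathcal C$ of non-terminating calls. We write $D_n$ for the set of calls having an execution that is a descent of depth $n$. The parts of these sets that belong to $P$ are $D(P)$ and $D_n(P)$.

By König's lemma [11], a call is non-terminating exactly when it has an infinite execution.

In the *termination problem* we are given an RPP with rational coefficients, a procedure $P$ and a set $V$ of inputs. We ask whether $P(\mathbf a)$ terminates for all $\mathbf a\in V$. The set $V$ may be a single rational point, a semi-algebraic set of real points, or a constructible set of complex points. In the last two cases it is given by a formula with rational coefficients. Our upper bounds hold for all three versions. Our lower bounds hold already for a single integer point.

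## 6 Decidability of the termination problem

### 6.1 Characterization of the NTI

Write $P(\mathbf a)\leadsto Q(\mathbf b)$ if some link $\lambda$ from $P$ to $Q$ satisfies $\mathbf a\in Z_\lambda$ and $A_\lambda(\mathbf a)=\mathbf b$. This says that the first call can directly issue the second. For $X\subseteq\mathcal C$, put

$$\operatorname{Back}(X)=\{c\in\mathcal C\mid c\leadsto c'\text{ for some }c'\in X\}.$$

**Lemma 6.1.**

1. $D_0=\mathcal C$, and $D_{n+1}=\operatorname{Back}(D_n)\subseteq D_n$.
2. $D_n(P)=\bigcup_\sigma Z_\sigma$, where $\sigma$ ranges over the $n$-minimal descents from $P$. Hence $D_n$ is closed and has at most $\beta(n)$ components.
3. $D=\bigcap_nD_n$.

*Proof.* (1) Until a call returns, its behaviour depends only on its procedure and its argument. So $c\in D_n$ if and only if there is a chain $c\leadsto c_1\leadsto\dots\leadsto c_n$.

(2) Every descent of depth $n$ has an $n$-minimal prefix, and a prefix of an execution is an execution. This gives the formula. The count is Lemma 5.4.

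(3) A call that lies in every $D_n$ has arbitrarily long executions. If $c\notin D_n$, then all calls in any execution of $c$ have depth less than $n$. There are then at most $1+s+\dots+s^{n-1}\le s^n$ of them, so the execution has at most $2s^n$ stages. Hence the execution tree is finite. ∎

**Theorem 6.2.** For every RPP there is an $N<F_{d+2}(4s+3)$ such that

$$D_0\supsetneq D_1\supsetneq\dots\supsetneq D_N=D_{N+1}=\dots=D.$$

In particular:

1. each $D(P)$ is an algebraic set;
2. every execution of a terminating call stays at depth less than $N$ and has at most $2s^N$ stages;
3. a call terminates if and only if all its $\leadsto$-successors terminate.

*Proof.* By Lemma 6.1(2), Theorem 4.2 applies to every strictly descending initial segment of the chain $(D_n)$. So there is a least $N$ with $D_N=D_{N+1}$, and it satisfies the bound. Applying $\operatorname{Back}$ repeatedly gives $D_n=D_N$ for all $n\ge N$. Hence $D=D_N$ by Lemma 6.1(3).

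Items 1 and 2 now follow from Lemma 6.1 and its proof. Item 3 restates the identity $D=\operatorname{Back}(D)$. ∎

**Remark 6.3.** The relation $\leadsto$ is undecidable. Müller-Olm and Seidl [18] encode Post's correspondence problem by affine assignments that append digits to two numbers, followed by one equality test. This gives a call that can return exactly when the instance is solvable, and whether the next call of its caller is ever issued depends on that. We use $\operatorname{Back}$ only to prove that the first repetition in the chain is final. The algorithm uses the formula in Lemma 6.1(2) instead.

### 6.2 The algorithm and its complexity

**Algorithm 1 (Computing the NTI).**

*Input:* an RPP with rational coefficients.
*Output:* for each procedure $P$, a formula defining $D(P)$.

For $n=0,1,2,\dots$ do the following.

1. For each $P$ and each $j\in\{n,n+1\}$, enumerate the $j$-minimal descents $\sigma$ from $P$ and form
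$$\Phi_{j,P}=\bigvee_\sigma\bigwedge_{f\in T_\sigma}f=0.$$
2. If $\Phi_{n,P}$ implies $\Phi_{n+1,P}$ over $\mathbb C$ for every $P$, return the formulas $\Phi_{n,P}$.

**Theorem 6.4.** Algorithm 1 computes the NTI. The termination problem lies in $\mathbf F_\omega$. For each fixed $d\ge1$, its restriction to arity at most $d$ lies in $\mathbf F_{d+2}$.

*Proof.* By Lemma 6.1 and Theorem 6.2, the algorithm stops at $n=N$ with the correct output. To decide termination, we then test whether $\Phi_{N,P}$ has a solution in $V$.

Let $\ell$ be the length of the input, so that $d\le\ell$ and $s\le2^\ell$. The descents that are enumerated have length at most $2s^{N+1}$. All the formulas can therefore be built in time elementary in $N+\ell$. The first-order theory of $\mathbb R$ is decidable in elementary time [20], and so is that of $\mathbb C$, by separating real and imaginary parts. By (2), the total time is at most

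$$F_2^c\big(F_{d+2}(4\cdot2^\ell+3)\big)\le F_{d+2}(y),\qquad y=4\cdot2^\ell+3+c,$$

for an absolute constant $c$. Since $d+2\le y+1$, this is also at most $F_\omega(y)$. ∎

### 6.3 Matching lower bounds

In this subsection the field has characteristic zero. An RPP cannot test $t\ne0$. It can, however, confirm that $1\le t\le B+1$ by producing some $u\in\{0,\dots,B\}$ and testing $t=u+1$. The difficulty is to offer a huge range of values $u$ without ever risking divergence.

Say that a call *generates* $B\in\mathbb N$ if it terminates and its set of possible results is exactly $\{0,\dots,B\}$.

Let $R$ be a procedure name with parameters $\mathbf p$ and one result. By recursion on $k$ we define a new procedure $\mathrm{Lift}_k[R]$ with the same parameters. The definition uses only the name and the arity of $R$. For $k=0$ the rules are

$$\mathrm{Lift}_0[R](\mathbf p)\to u:=R(\mathbf p);\ \textbf{return }2u+b\qquad(b\in\{0,1\}).$$

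For $k+1$, take a fresh name $I$ with parameters $(\mathbf p,t)$, construct $\mathrm{Lift}_k[I]$, and add the rules

$$\begin{aligned}
I(\mathbf p,t)&\to[t=0]\ u:=R(\mathbf p);\ \textbf{return }u,\\
I(\mathbf p,t)&\to u:=R(\mathbf p);\ [t=u+1]\ v:=\mathrm{Lift}_k[I](\mathbf p,u);\ \textbf{return }v,\\
\mathrm{Lift}_{k+1}[R](\mathbf p)&\to u:=R(\mathbf p);\ v:=I(\mathbf p,u+1);\ \textbf{return }v.
\end{aligned}$$

Thus $I$ and $\mathrm{Lift}_k[I]$ are mutually recursive. By induction, the construction of $\mathrm{Lift}_k[R]$ adds $2k+1$ affine procedures with $8k+4$ stages in total. Each of them has at most $\operatorname{ar}(R)+k$ parameters.

**Lemma 6.5.** In any program that contains $R$ and the procedures constructed for $\mathrm{Lift}_k[R]$, the following holds for every tuple $\mathbf a$. If $R(\mathbf a)$ generates $B$, then $\mathrm{Lift}_k[R](\mathbf a)$ generates $F_{k+1}(B)$.

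*Proof.* We use induction on $k$, for all programs, all $R$ and all $\mathbf a$ at once. Termination is checked by Theorem 6.2(3).

For $k=0$, the only call issued directly is $R(\mathbf a)$, and the results are $0,\dots,2B+1$.

Assume the statement for $k$, and let $R(\mathbf a)$ generate $B$. We show by induction on $t$ that

$$I(\mathbf a,t)\text{ generates }F_{k+1}^t(B)\qquad(0\le t\le B+1).$$

Let $t=0$. The guard of the second rule fails for every result $u\in\{0,\dots,B\}$. So the only call issued directly is $R(\mathbf a)$, and the first rule returns its results.

Let $1\le t\le B+1$. The guard of the first rule fails. The guard of the second rule holds exactly for the result $u=t-1$, which is available. By the induction on $t$, the call $I(\mathbf a,t-1)$ generates $F_{k+1}^{t-1}(B)$. Apply the statement for $k$ to the procedure $I$ and the tuple $(\mathbf a,t-1)$. It shows that $\mathrm{Lift}_k[I](\mathbf a,t-1)$ generates $F_{k+1}^t(B)$. Hence so does $I(\mathbf a,t)$.

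Now $\mathrm{Lift}_{k+1}[R](\mathbf a)$ directly issues only $R(\mathbf a)$ and $I(\mathbf a,1),\dots,I(\mathbf a,B+1)$, so it terminates. Its results are those of the calls to $I$. It therefore generates $F_{k+1}^{B+1}(B)=F_{k+2}(B)$. ∎

**Corollary 6.6.** For all $d,m\ge1$ one can construct, in time polynomial in $d+m$, an affine RPP with integer coefficients, arity $d$ and size $O(dm)$ in which

1. a call $\mathrm{Gen}()$ generates $F_{d+2}(m)$;
2. some terminating call reaches depth at least $F_{d+2}(m)$.

*Proof.* Give $R_0()$ the rules "**return** $j$" for $0\le j\le m$. Put $R_{i+1}=\mathrm{Lift}_d[R_i]$ and $\mathrm{Gen}=R_{m+1}$. No $R_i$ has parameters, so the arity is $d$. By Lemma 6.5, $\mathrm{Gen}()$ generates $B=F_{d+1}^{m+1}(m)=F_{d+2}(m)$.

For item 2, add the rule

$$\mathrm{Down}(t)\to u:=\mathrm{Gen}();\ [t=u+1]\ \mathrm{Down}(u);\ \textbf{return}.$$

Then $\mathrm{Down}(B)\leadsto\mathrm{Down}(B-1)\leadsto\dots\leadsto\mathrm{Down}(0)$. All these calls terminate, by induction on the argument. ∎

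**Theorem 6.7.** For every $d\ge1$, termination of RPPs of arity at most $d$ is $\mathbf F_{d+2}$-complete. Termination of all RPPs is Ackermann-complete. In both cases hardness holds for affine programs with integer coefficients and an initial call without arguments.

*Proof.* Membership is Theorem 6.4. For hardness, take $M$ and $m$ as in Lemma 3.3. Let $\mathrm{Gen}()$ generate $B=F_{d+2}(m)$, as in Corollary 6.6. Add the following rules, with one copy of the second for each transition $\delta$ and with $\mathbf z=(q,c_1,c_2)$:

$$\begin{aligned}
\mathrm{Sim}(t)&\to[t=0]\ \textbf{return }\mathbf z_0,\\
\mathrm{Sim}(t)&\to u:=\mathrm{Gen}();\ [t=u+1]\ \mathbf z:=\mathrm{Sim}(u);\ v:=\mathrm{Gen}();\ [G_\delta(\mathbf z,v)=0]\ \textbf{return }U_\delta(\mathbf z),\\
\mathrm{Main}()&\to t:=\mathrm{Gen}();\ \mathbf z:=\mathrm{Sim}(t);\ [q=q_h]\ \mathrm{Main}();\ \textbf{return}.
\end{aligned}$$

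The arity is still $d$.

Let $0\le t\le B$. We claim that $\mathrm{Sim}(t)$ terminates, and that its unique result is the configuration of $M$ after $t$ steps, with no result if $M$ halts earlier. This follows by induction on $t$ from Lemma 3.2, since the counters are at most $t-1\le B$ after $t-1$ steps.

If $M$ halts within $B$ steps, then $\mathrm{Main}()\leadsto\mathrm{Main}()$, so this call is non-terminating. Otherwise its only successors are $\mathrm{Gen}()$ and $\mathrm{Sim}(0),\dots,\mathrm{Sim}(B)$, so it terminates.

The classes $\mathbf F_\alpha$ are closed under complement, so Lemma 3.3 gives $\mathbf F_{d+2}$-hardness. For Ackermann-hardness, take $d=m-1$, so that $B=F_\omega(m)$. ∎

## 7 Restrictions and extensions

### 7.1 Programs without local variables

The procedure $I$ above remembers $t$ while it calls $R$. We now show that this ability is what raises the complexity above Tower.

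**Definition 7.1 (Global RPP).** An RPP is *global* if, in every rule and for every $i$, the polynomials $G_i$ and $A_i$ involve only $\mathbf y_i$.

A recursive program with $d$ global variables and no local ones is a global RPP of arity $d$. MPPs and PGCs are global, by Example 5.2.

In a global RPP, each stage reads only the tuple produced by the stage executed just before it. So $Z_\sigma$ and $A_\sigma$ are defined for every factor $\sigma$ of a descent, and they depend only on the word $\sigma$. They satisfy

$$Z_{\sigma\tau}=Z_\sigma\cap A_\sigma^{-1}(Z_\tau),\qquad A_{\sigma\tau}=A_\tau\circ A_\sigma.$$

For an irreducible closed set $X\subseteq Z_\sigma$, write $X\cdot\sigma=\overline{A_\sigma(X)}$. This set is irreducible. Since $Z_\tau$ is closed, $X\subseteq Z_{\sigma\tau}$ holds if and only if $X\cdot\sigma\subseteq Z_\tau$. In that case

$$X\cdot\sigma\tau=(X\cdot\sigma)\cdot\tau,\qquad\dim(X\cdot\sigma\tau)\le\dim(X\cdot\sigma). \tag{4}$$

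Thus a dimension that has been lost is never regained. This fails with local variables, because a return can restore data that the callee never received.

**Theorem 7.2.** For a global RPP over any field, the index $N$ of Theorem 6.2 satisfies

$$N\le F_2^{3d+3}(s)\le F_3(3s+2).$$

*Proof.* Put $h_{d+1}=0$, and $h_r=h_{r+1}+\beta(h_{r+1})$ for $r=d,\dots,0$. We prove the following by downward induction on $r$.

*Claim $(r)$.* Let $\sigma$ be a descent of depth $h_r$ from $P$. Let $X\subseteq Z_\sigma$ be closed and irreducible, with $\dim(X\cdot\sigma)\ge r$. Then $X\subseteq D(P)$.

Claim $(d+1)$ is vacuous, because $X\cdot\sigma$ lies in a space of dimension at most $d$.

Assume Claim $(r+1)$, put $h=h_{r+1}$, and take $\sigma$ and $X$ as in Claim $(r)$. For $0\le i\le\beta(h)$, let $\sigma_i$ consist of the first $i$ links of $\sigma$, and let $P_i$ be the procedure at which $\sigma_i$ ends. The rest of $\sigma$ is a descent from $P_i$ of depth at least $h$. Let $\tau_i$ be its $h$-minimal prefix. The irreducible set $X\cdot\sigma_i$ lies in $Z_{\tau_i}$, and hence in a component $C_i$ of $Z_{\tau_i}$.

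*Case 1: $\dim(C_i\cdot\tau_i)\ge r+1$ for some $i$.* Claim $(r+1)$ gives $C_i\subseteq D(P_i)$. Every input in $X$ reaches a call in $C_i$ along $\sigma_i$, so $X\subseteq D(P)$.

*Case 2: $\dim(C_i\cdot\tau_i)\le r$ for all $i$.* The word $\sigma_i\tau_i$ is a prefix of $\sigma$, so (4) gives $\dim(X\cdot\sigma_i\tau_i)\ge r$. Also $X\cdot\sigma_i\tau_i\subseteq C_i\cdot\tau_i$, and both sets are closed and irreducible. Hence

$$X\cdot\sigma_i\tau_i=C_i\cdot\tau_i\qquad(0\le i\le\beta(h)). \tag{5}$$

By Lemma 5.4 there are $i<j$ with $P_i=P_j$, $\tau_i=\tau_j$ and $C_i=C_j$. Write $\tau=\tau_i$ and $\sigma_j=\sigma_i\zeta$. Then $\zeta$ is a descent of positive depth from $P_i$ to $P_i$.

Both $\sigma_i\tau$ and $\sigma_i\zeta\tau$ are prefixes of $\sigma$, so $\zeta\tau=\tau\eta$ for some word $\eta$. Let $Y=C_i\cdot\tau$. By (5),

$$X\cdot\sigma_i\tau=Y=X\cdot\sigma_i\tau\eta.$$

Therefore $Y\subseteq Z_\eta$ and $Y\cdot\eta=Y$. For every $n$, the word

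$$\sigma_i\zeta^n\tau=\sigma_i\tau\eta^n$$

is a descent of depth at least $n$, as its left-hand form shows. Its right-hand form shows that every input in $X$ passes all its guards. So $X\subseteq D_n(P)$ for all $n$, which proves Claim $(r)$.

Claim $(0)$, applied to single points, gives $D_{h_0}\subseteq D$. Hence $N\le h_0$. Lemma 4.1 and induction give $h_r\le F_2^{3(d+1-r)}(s)$. Finally, since $d\le s$,

$$F_2^{3d+3}(s)\le F_2^{3s+3}(3s+2)=F_3(3s+2).\qquad∎$$

**Corollary 7.3.** Consider an MPP or a PGC over any field, with $d$ variables, $l$ paths and degrees at most $b$. The descending chain of [13] reaches the NTI after at most $F_2^{3d+3}(\max\{d,2l,b\})$ steps. This bound is a tower of $O(d)$ exponentials.

*Proof.* Use Example 5.2. The $n$-th set of that chain consists of the inputs that admit more than $n$ iterations, and so it is our $D_{n+1}(P)$. ∎

This does not conflict with the Ackermannian maximum in [13], which is taken over *all* degree-bounded chains of ideals.

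**Theorem 7.4.** Termination of global RPPs is Tower-complete, already for affine programs with integer coefficients. It is elementary for each fixed arity.

*Proof.* The running time in the proof of Theorem 6.4 is elementary in $N+\ell$. Both upper bounds therefore follow from Theorem 7.2 and (2).

For hardness, take $M$ and $m$ from Lemma 3.3 with $\alpha=3$. We use global variables $r$, $t$, $\mathbf z$, and $t_i,a_i$ for $0\le i\le2m+1$. The rules are written imperatively: every procedure receives and returns all the variables.

$$\begin{aligned}
R_0&\to r:=j&&(0\le j\le m),\\
R_{i+1}&\to R_i;\ (t_i,a_i):=(r+1,0);\ L_i,\\
L_i&\to r:=a_i,\\
L_i&\to R_i;\ [t_i=r+1]\ (t_i,a_i):=(r,2a_i+b);\ L_i&&(b\in\{0,1\}).
\end{aligned}$$

Put $B_0=m$ and $B_{i+1}=2^{B_i+1}-1$. We claim that, from any state, $R_i$ terminates, changes only $r$ and the variables $t_j,a_j$ with $j<i$, and can leave in $r$ exactly the values $0,\dots,B_i$.

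This is clear for $i=0$. If it holds for $i$, then $R_{i+1}$ starts $L_i$ with $a_i=0$ and any $t_i\in\{1,\dots,B_i+1\}$. Each successful use of the last rule decrements $t_i$ and appends a binary digit to $a_i$. Such a use is possible exactly while $t_i\ge1$. So the results are the numbers with at most $B_i+1$ binary digits, and the claim follows.

We have $B_{i+2}\ge 2^{2(B_i+1)}-1\ge F_2(B_i)$. Hence $B=B_{2m+2}$ is at least $F_3(m)$. Write $R=R_{2m+2}$ and add the following rules, with one copy of the last for each transition $\delta$:

$$\begin{aligned}
\mathrm{Main}&\to R;\ (t,\mathbf z):=(r,\mathbf z_0);\ S,\\
S&\to[q=q_h]\ S,\\
S&\to R;\ [t=r+1]\ t:=r;\ R;\ [G_\delta(\mathbf z,r)=0]\ \mathbf z:=U_\delta(\mathbf z);\ S.
\end{aligned}$$

The last rule requires $t\ge1$ and decrements $t$. By Lemma 3.2 it performs one step of $M$. So $\mathrm{Main}$, started at the zero vector, is non-terminating exactly when $M$ halts within $B$ steps. ∎

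By Theorems 6.7 and 7.4, no primitive recursive translation reduces termination of RPPs to termination of MPPs or PGCs. The gap is caused by a single saved value per frame.

**Proposition 7.5.** Termination is Ackermann-hard for affine RPPs in which every rule either satisfies the condition of Definition 7.1, or makes one call and keeps one scalar across it.

*Proof.* Start from a program of Theorem 6.7. To keep variables $w_1,\dots,w_e$ across a call $Q(\mathbf x)$, call $Q^{(e)}(w_1,\dots,w_e,\mathbf x)$ instead, where $Q^{(0)}=Q$ and

$$Q^{(j)}(w_1,\dots,w_j,\mathbf x)\to\mathbf y:=Q^{(j-1)}(w_1,\dots,w_{j-1},\mathbf x);\ \textbf{return }(\mathbf y,w_j).$$

Do this at every call of the original program, for all variables bound so far. Each original stage can then read everything it needs from the tuple just returned. The transformation takes polynomial time. It adds a bounded number of unguarded stages around each call, so it preserves termination and non-termination. ∎

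### 7.2 Procedures as parameters

Suppose that procedures may also be passed as arguments, including partially applied ones such as $\mathrm{Inc}(g)$ below.

**Proposition 7.6.** In this extension, termination of a given call is undecidable, even for affine programs with integer coefficients and equality guards.

*Proof.* Given a two-counter machine $M$, take the following rules, with one copy of the last for each transition $\delta$:

$$\begin{aligned}
\mathrm{Zero}()&\to\textbf{return }0,\\
\mathrm{Inc}(g)()&\to u:=g();\ \textbf{return }u+b\qquad(b\in\{0,1\}),\\
\mathrm{Run}(g,\mathbf z)&\to v:=g();\ [G_\delta(\mathbf z,v)=0]\ \mathrm{Run}(\mathrm{Inc}(g),U_\delta(\mathbf z));\ \textbf{return}.
\end{aligned}$$

The call $\mathrm{Inc}^n(\mathrm{Zero})()$ generates $n$, and the counters of $M$ are at most $n$ after $n$ steps. By Lemma 3.2, $\mathrm{Run}(\mathrm{Zero},\mathbf z_0)$ follows the computation of $M$ step by step. It terminates if and only if $M$ halts. ∎

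## 8 Conclusions

Termination of polynomial programs with equality guards remains decidable under arbitrary first-order recursion, and the non-terminating inputs remain a computable algebraic set. Each additional parameter costs exactly one level of the fast-growing hierarchy, from Tower for unary procedures up to Ackermann in general. Without local variables the problem is Tower-complete, which also gives a primitive recursive bound for the loops of [13].

We have not determined the exact height of the tower for global RPPs of a given arity. Our bounds concern chains of algebraic sets, and we make no claim about the chains of possibly non-radical ideals used by the Gröbner basis algorithm of [13].

## References

[1] J. P. Bell, D. Ghioca, T. J. Tucker. The dynamical Mordell–Lang problem. arXiv:1401.6659, 2014.

[2] M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. LICS 2017.

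[3] P. Bouyer, N. Markey, J. Ouaknine, Ph. Schnoebelen, J. Worrell. On termination for faulty channel machines. STACS 2008.

[4] A. R. Bradley, Z. Manna, H. B. Sipma. Termination of polynomial programs. VMCAI 2005.

[5] B. Cook, A. Podelski, A. Rybalchenko. CFL-termination. Technical Report MSR-TR-2008-160, 2008.

[6] D. Cox, J. Little, D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, 4th edition, 2015. (Background for Section 3.1.)

[7] J. Goubault-Larrecq. Noetherian spaces in verification. ICALP 2010.

[8] M. Hark, F. Frohn, J. Giesl. Termination of triangular polynomial loops. arXiv:1910.11588.

[9] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[10] J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. STOC 1980.

[11] D. König. Über eine Schlussweise aus dem Endlichen ins Unendliche. *Acta Sci. Math. (Szeged)* 3, 1927.

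[12] J. Leroux, M. Praveen, G. Sutre. Hyper-Ackermannian bounds for pushdown vector addition systems. CSL-LICS 2014.

[13] Y. Li, N. Zhan, M. Chen, H. Lu, G. Wu, J.-P. Katoen. On termination of polynomial programs with equality conditions. arXiv:1510.05201.

[14] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[15] J. Liu, M. Xu, N. Zhan, H. Zhao. Discovering non-terminating inputs for multi-path polynomial programs. *J. Syst. Sci. Complex.* 27, 2014.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] M. Müller-Olm, M. Petter, H. Seidl. Interprocedurally analyzing polynomial identities. STACS 2006.

[18] M. Müller-Olm, H. Seidl. A note on Karr's algorithm. ICALP 2004.

[19] D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.

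[20] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13, 1992.

[21] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016. arXiv:1312.5686.

[22] Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.

[23] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
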